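# The Viscosity Solution of Accelerated Descent on Diffeomorphisms Need Not Optimize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sundaramoorthi and Yezzi extended Nesterov's accelerated descent to diffeomorphisms, and continued the resulting PDEs past shocks by adding a vanishing Laplacian of the velocity. We ask whether this viscosity solution still optimizes. In general it does not, and we describe what it does instead. For registration on the circle, with a smooth data term and a bounded convolution regularizer, a transversal first fold is permanent: an interval collapses to a point and is never released. For the squared distance to a circle diffeomorphism $\phi_*$, the flow converges if $\min\phi_*'>0.1168\ldots$ and stays away from $\phi_*$ if the inequality is reversed. For potentials $\int f(\phi)\rho_0$ on $\mathbb R^n$, with $f$ smooth, convex, coercive and of bounded derivatives, the cost *grows* like $t^2$ at every viscosity, unless the smallest ball containing the range of $\nabla f$ is centered at the origin. For smooth $f$ on the torus, particles accumulate only at critical points of the Maupertuis distance from the *maximum* of $f$, and generically none of these is a local minimum. We then show that applying viscosity as a force preserves both invertibility and the $O(1/t^2)$ rate. We prove this for convex registration potentials on the circle and, with weak solutions and a higher order viscosity, for the convex potentials above on $\mathbb R^n$.

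## I. Introduction

Accelerated methods gain their speed from momentum. In the continuum limit, Nesterov's method is a particle that moves in the energy landscape with friction $3/t$, and it minimizes a convex cost at the rate $O(1/t^2)$ [2], [3]. The particle may overshoot the minimum many times, which is harmless in a vector space. When the unknown is a deformation, however, there is a particle at every point, and overshooting can make particles cross.

Sundaramoorthi and Yezzi [1] derived accelerated descent on diffeomorphisms from an action integral, for arbitrary cost functionals. Their velocity satisfies a forced Burgers equation, which develops shocks. They therefore define the evolution as a viscosity solution: a term $\varepsilon\Delta v$ is added to the velocity equation, and $\varepsilon$ is sent to zero. They argue that this keeps the mapping a diffeomorphism, and they approximate the limit with an entropy scheme.

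In this paper we ask whether that evolution is still an optimization method. The difficulty is that the method comes from *stationary* action, whereas viscosity selects *least* action. The cost enters the action with a minus sign, so paths of least action seek out high cost. The two principles agree until particles cross. Afterwards the velocity is governed by the worst parts of the landscape.

We make this precise in three settings. For registration on the circle, viscosity neither prevents a transversal fold nor allows it to be undone (Theorem III.1). For convex pointwise potentials with bounded derivatives on $\mathbb R^n$, the mass escapes to infinity unless the gradient range satisfies a centering condition (Theorem III.3). For pointwise potentials on the torus, the limits are governed by a distance from the maximum (Theorem III.4). Theorems III.5 and III.6 give regularizations that restore Nesterov's rate in the convex cases. Our results do not cover the exact Dirichlet regularizer used in the experiments of [1].

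### A. Related Work

*1) Acceleration on Densities:* The damped Euler equations of [1] also describe accelerated flows of probability densities. Rates have been proved for sufficiently regular solutions [4], [5], and a recent variational scheme converges to these flows under regularity assumptions [6]. Chen, Li, Tse and Wright [7] obtain rates for all time by passing to phase space, where particles may cross. We keep a single velocity field and study it after regularity is lost.

*2) Stationary and Least Action:* Zhang, Orvieto and Daneshmand [8] showed that Nesterov's path can be a saddle of its action. Morteza and Wright [9] studied when it is eventually a local minimizer. There the distinction concerns the interpretation of the method. Here it changes the dynamics.

*3) Particles in Shocks:* For a prescribed force potential, the limiting particle flow of Burgers' equation was constructed by Bogaevsky [10]; see Liu and Pego [11] for the unforced case. That particles in shocks accumulate excess action is the dissipative anomaly discussed by Khanin and Sobolevski [12]. We use this idea for a force that depends on the mapping, so that there is no uniform one-sided Lipschitz bound to make particles stick. Such a force can pull a cluster apart, and momentum-conserving models can then allow it to split [13]. Our torus theorem is a time-dependent relative of the vanishing discount limit [14] and of results on generalized gradient flows of weak KAM solutions [15], [16].

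*4) Viscous Forces:* Our positive results combine the Lyapunov function of [2] with known mechanisms. On the circle these are the density bounds for viscous gases [17] and Hessian-driven damping [18]. On $\mathbb R^n$ they are flows of Sobolev fields [19] and the Galerkin method for fluids with higher order viscosity [20].

## II. Background for the Viscosity Solution

### A. Evolution Equations and Potentials

We write $x$ for particle labels and $z$ for positions. The mapping $\phi_t$ pushes a probability density $\rho_0$ forward to $\rho_t$. Let $\widetilde G(\phi)$ be the gradient of the potential $U$ in $L^2(\rho_0)$, and let $G=\widetilde G\circ\phi^{-1}$. In the notation of [1], $G=\nabla U/\rho$. The regularized equations are

$$
\partial_tv+(Dv)v+\frac{\dot a}{a}v=-G+\varepsilon\Delta v,\qquad \partial_t\phi=v\circ\phi,\qquad \phi_0=\mathrm{id},\quad v_0=0. \tag{1}
$$

We assume that the schedule $a$ is nondecreasing and has the form $t^ra_0(t)$, with $r\ge0$ and $a_0$ smooth and positive on $[0,\infty)$. Nesterov's schedule is $a=t^3$. The viscous term is displayed in [1] for $a=1$, and we use the same term in the presence of friction. A *viscosity solution* is a pointwise limit of the solutions $\phi^\varepsilon$ along a sequence $\varepsilon\to0$.

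For $\varepsilon=0$, smooth solutions satisfy

$$
\partial_{tt}\bar\phi+\frac{\dot a}{a}\partial_t\bar\phi+\widetilde G(\bar\phi)=0. \tag{2}
$$

We call the solution $\bar\phi$ of (2), started from rest at the identity, the *classical flow*. It may cease to be injective.

We consider two classes of potentials. A *registration potential* is defined on the circle $\mathbb R/\mathbb Z$, with $\rho_0=1$ and periodic displacement $u=\phi-\mathrm{id}$, by

$$
U(\phi)=\int_0^1g(x,\phi(x))\,dx+\frac12\int_0^1u\,(k*u)\,dx,\qquad \widetilde G=g_z(x,\phi)+k*u. \tag{3}
$$

Here $g$ is smooth, $g(x+1,z+1)=g(x,z)$, $g_{zz}$ is bounded, and $k$ is an even finite signed measure. This includes the Horn–Schunck functional for smooth periodic images, with the derivative in its regularizer replaced by a finite difference of any fixed step.

A *pointwise potential* is defined on $\mathbb R^n$ or on the torus $\mathbb T^n$ by

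$$
U(\phi)=\int f(\phi(x))\rho_0(x)\,dx,\qquad G=\nabla f. \tag{4}
$$

Here $f$ is smooth with bounded derivatives of every positive order, and $\rho_0$ is positive with finite moments of all orders. The data term of [1] has this form when the template image is constant and $\rho_0$ is uniform on the torus.

### B. Least Action

In both classes $G=\nabla P$. We take $P=f$ for (4), and $P(t,z)=\int_0^zG$ for (3). In the second case $P$ depends on $\varepsilon$. For Lipschitz paths $Y$, define

$$
A_{s,t}[Y]=\int_s^ta\Big(\tfrac12|\dot Y|^2-P(\sigma,Y)\Big)d\sigma,\qquad
F^0(t,z)=-\frac1{a(t)}\inf_{Y(t)=z}A_{0,t}[Y]. \tag{5}
$$

The following theorem adapts standard facts [10], [11], [21] to (1).

**Theorem II.1 (Viscosity Selects Least Action).** *For $\varepsilon>0$ and either class of potentials, (1) has a unique global solution with bounded spatial derivatives of $v$ on bounded time intervals, and each $\phi_t^\varepsilon$ is a diffeomorphism. On $[0,T]$ we have $|G|\le R$ with $R$ independent of $\varepsilon$, and $v^\varepsilon=-\nabla F^\varepsilon$ with*

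$$
|F^\varepsilon(t,z)-F^0(t,z)|\le Rt\sqrt{2n\varepsilon t},\qquad |v^\varepsilon|\le Rt. \tag{6}
$$

*For a pointwise potential, let $L=\sup\|D^2f\|$. For all $\varepsilon\ge0$, the function $F^\varepsilon(t,\cdot)+\frac{Lt}2|\cdot|^2$ is convex, and $F^\varepsilon(t,\cdot)$ is convex if $f$ is. Moreover, $\phi^\varepsilon$ converges locally uniformly to a limit $\phi^0$, whose trajectories $X(t)=\phi^0_t(x)$ satisfy*

$$
-\dot X(t)\in\partial F^0(t,X(t))\quad\text{for a.e. }t. \tag{7}
$$

*Proof:* See Appendix A. ∎

By (5), $F^0(t,z)$ is the *largest* accumulated cost over paths that end at $z$, less a kinetic penalty. Thus (7) is gradient descent on a worst case of $f$.

## III. Optimization Past the First Shock

We first treat registration potentials, where the minimizer can be a diffeomorphism. We then describe the long-time behavior for pointwise potentials in any dimension. Finally, we change the regularization.

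### A. Folds Are Permanent

Let $j=\partial_x\bar\phi$. We say that the classical flow *folds transversally* at $(t_*,x_0)$ if $j>0$ for $t<t_*$, $j(t_*,x_0)=0$ and $\partial_tj(t_*,x_0)<0$.

**Theorem III.1 (Permanence of Folds).** *Let $U$ be a registration potential and $a$ any schedule as above. Suppose that the classical flow folds transversally at $(t_*,x_0)$, and let $t_1>t_*$. Then there is an open interval $I\ni x_0$ with the following property. For each $T>t_1$ there is $c>0$ such that, for all small $\varepsilon$,*

$$
\partial_x\phi^\varepsilon_t(x)\le e^{-c/\varepsilon}\qquad (x\in I,\ t_1\le t\le T).
$$

*In particular, every viscosity solution maps $I$ to a single point at every time $t\ge t_1$.*

*Proof:* See Appendix B. ∎

The interval does not depend on $T$, and no sign is assumed for the force. The collapse persists even if the potential pulls $I$ apart for all later time.

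For the simplest strongly convex problem, this gives a sharp threshold. Let $y$ solve $\ddot y+(\dot a/a)\dot y+y=0$ with $y(0)=1$ and $\dot y(0)=0$. Let $\mu=\max\{0,-\inf y\}$ be its overshoot.

**Theorem III.2 (Threshold for the Squared Distance).** *Let $\phi_*$ be a smooth orientation-preserving diffeomorphism of the circle, and let $U(\phi)=\frac12\int_0^1(\phi-\phi_*)^2dx$. Put $\kappa=\min\phi_*'$.*

1. *If $\kappa>\mu/(1+\mu)$, the viscosity solution is the classical flow. It is a diffeomorphism at all times, and $U(\phi_t)=y(t)^2U(\mathrm{id})$.*
2. *If $\kappa<\mu/(1+\mu)$, there are $t_1,c_0>0$ such that every viscosity solution is non-injective and satisfies $U(\phi_t)\ge c_0$ for all $t\ge t_1$.*

*Proof:* The classical flow is $\bar\phi_t=\phi_*+y(t)(\mathrm{id}-\phi_*)$. Since $y^2+\dot y^2$ is nonincreasing, $y\le1$, and so $\min_xj=y+(1-y)\kappa$. In the first case this is always positive, and Lemma 2 in Appendix B applies.

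In the second case, $y$ goes strictly below $-\kappa/(1-\kappa)$. When it first reaches that level we have $\dot y<0$. Otherwise the monotonicity of $y^2+\dot y^2$ would prevent it from going lower. The fold is therefore transversal, and Theorem III.1 gives the claim with $c_0=\frac12\min_c\int_I(\phi_*-c)^2dx$. ∎

Thus every schedule that overshoots fails on some target. Gradient descent in the same metric, $\phi_t=\phi_*+e^{-t}(\mathrm{id}-\phi_*)$, remains invertible and converges for every target.

### B. Convex Potentials on $\mathbb R^n$

For convex $f$, let $K$ be the closure of $\nabla f(\mathbb R^n)$. It is compact and convex. Let $h(z)=\max_{p\in K}p\cdot z$.

**Theorem III.3 (Escape to Infinity).** *Let $U$ be a pointwise potential on $\mathbb R^n$ with $f$ convex, and let $a=t^3$. There is a vector $\xi$, depending only on $K$, such that for every $\varepsilon\ge0$ and every $x$,*

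$$
\lim_{t\to\infty}\frac{\phi^\varepsilon_t(x)}{t^2}=\xi,\qquad \lim_{t\to\infty}\frac{U(\phi^\varepsilon_t)}{t^2}=h(\xi).
$$

*We have $\xi=0$ if and only if the smallest ball containing $K$ is centered at the origin. If it is not, and $f$ is coercive, then $h(\xi)>0$.*

*Proof:* See Appendix C. ∎

For coercive $f$, the classical flow on the same problem has error $O(1/t^2)$ [2]. The theorem includes each fixed $\varepsilon>0$, for which the mappings are smooth diffeomorphisms.

**Remark 1 (The Mechanism).** A Burgers shock moves at the average of the velocities on its two sides, regardless of the mass that it contains. On the line, the stream coming down the steeper side of $f$ is faster. It pushes the shock, and the mass in it, up the gentler side.

### C. Periodic Potentials

On the torus the mass cannot escape. Put $V=\max f-f$, and define

$$
d(z)=\inf\int\sqrt{2V(Y)}\,|dY|,
$$

where the infimum is over paths from $z$ to the set of maximum points of $f$. This is the Maupertuis distance from that set. The function $d$ is semiconcave. A point is *critical* for $d$ if the superdifferential $D^+d$ contains zero there.

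**Theorem III.4 (Limits on the Torus).** *Let $U$ be a pointwise potential on $\mathbb T^n$, and let $a=t^3$. Every limit point of every trajectory $\phi^0_t(x)$, as $t\to\infty$, is critical for $d$.*

*For an open and dense set of $f\in C^\infty(\mathbb T^n)$, the only critical point of $f$ that is critical for $d$ is the global maximum. For these $f$, no trajectory accumulates at a local minimum, and $\liminf_{t\to\infty}U(\phi^0_t)>\inf U$.*

*Proof:* See Appendix D. ∎

### D. Viscosity as a Force

The term in (1) exerts the force density $\varepsilon\rho\Delta v$, which need not dissipate the kinetic energy $\frac12\int\rho|v|^2$. We now use viscous forces that do. We start from rest at $\phi_1=\mathrm{id}$ at time $t=1$, which avoids the singular coefficient. Norms without a subscript are those of $L^2(\rho_0)$.

On the circle, a local term is enough:

$$
\rho\Big(\partial_tv+v\,\partial_zv+\frac3tv\Big)=-\rho G+\frac\varepsilon t\,\partial_{zz}v. \tag{8}
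$$

**Theorem III.5 (Acceleration Without Folding on the Circle).** *For a registration potential and $\varepsilon>0$, (8) has a unique global smooth solution, and every $\phi_t$ is a diffeomorphism. If $U$ is convex in $u$, then for every smooth orientation-preserving diffeomorphism $\phi_*$,*

$$
U(\phi_t)-U(\phi_*)\le\frac{U(\mathrm{id})-U(\phi_*)+2\|\mathrm{id}-\phi_*\|^2+2\varepsilon\int_0^1\phi_*'\log\phi_*'\,dx}{t^2}.
$$

*Proof:* See Appendix E. ∎

On $\mathbb R^n$, fix an integer $m>n/2+2$. Let $\mathcal V$ be the Hilbert space of fields $w(z)=Mz+c+\tilde w(z)$, with $\|w\|_{\mathcal V}^2=|M|^2+|c|^2+\|\tilde w\|_{H^m}^2$ and $|M|$ the Frobenius norm. We take the viscous force to be $-\varepsilon t^{-2}(v,\cdot)_{\mathcal V}$. A *weak solution* is a field $v\in L^2_{\rm loc}([1,\infty);\mathcal V)$, with flow $\phi$ and transported density $\rho$, such that for all $w\in\mathcal V$ and a.e. $t$,

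$$
t^3\!\int\rho\,v\cdot w\,dz=\int_1^t\Big\{s^3\!\int\rho\,\big[v\cdot(Dw)v-\nabla f\cdot w\big]dz-\varepsilon s\,(v,w)_{\mathcal V}\Big\}ds. \tag{9}
$$

**Theorem III.6 (Acceleration Without Folding on $\mathbb R^n$).** *Let $U$ be a pointwise potential with $f$ convex and minimized at $x_*$. For each $\varepsilon>0$ there is a global weak solution for which every $\phi_t$ is a $C^2$ diffeomorphism and*

$$
U(\phi_t)-f(x_*)\le\frac{U(\mathrm{id})-f(x_*)+2\|\mathrm{id}-x_*\|^2+\varepsilon(n+|x_*|^2)}{t^2}.
$$

*Proof:* See Appendix E. ∎

Both bounds are uniform as $\varepsilon\to0$, but invertibility is asserted only for $\varepsilon>0$. We do not claim uniqueness in Theorem III.6.

## IV. Examples

The following consequences of the theorems all use $a=t^3$.

*1) A Compressive Target:* Here $y=2J_1(t)/t$, with $J_1$ the Bessel function. Hence $\mu=0.1322\ldots$, and the threshold in Theorem III.2 is $0.1168\ldots$. Take $\phi_*(x)=x-\frac{\theta}{2\pi}\sin2\pi x$. For $\theta=0.85$, the cost decays like $O(t^{-3})$. For $\theta=0.9$, the flow passes exactly through $\phi_*$ at $t\approx3.83$, then folds, and remains a positive distance from $\phi_*$ forever.

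*2) Logistic Regression:* Let $f(z)=\sum_i\log(1+e^{-c_i\cdot z})$, with data for which $f$ is coercive. Then $K$ is the sum of the segments $[0,-c_i]$, which is symmetric about $-\frac12\sum_ic_i=\nabla f(0)$. By Theorem III.3, the cost grows quadratically unless the minimizer is exactly the origin.

*3) The Circle:* Suppose that $f$ has its only maximum at $0$. The critical points of $d$ are $0$ and the point $z_\dagger$ defined by

$$
\int_0^{z_\dagger}\sqrt V\,dz=\int_{z_\dagger}^1\sqrt V\,dz.
$$

The flow can only find the maximum or this weighted median of the landscape.

## V. Conclusion

We have shown that the viscosity solution of accelerated descent on diffeomorphisms can lose invertibility permanently, diverge on convex problems, and avoid all local minima of generic periodic ones. In each case the cause is the replacement of stationary action by least action. In the convex settings that we considered, a dissipative viscous force preserves both invertibility and Nesterov's rate.

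Several cases remain open. The exact Dirichlet regularizer produces a force with no a priori bound, so our proof of Theorem III.1 does not apply to it. Our results therefore do not contradict the experiments in [1]. That proof also uses the fact that every force in one dimension is a gradient, which fails for general images in the plane. Finally, we have treated the continuum equations and not their discretization.

## Appendix

### A. Viscous Solutions and the Action

*Existence.* Write the velocity equation as

$$
v_t=-\int_0^t\frac{a(s)}{a(t)}\,e^{\varepsilon(t-s)\Delta}\big[(Dv)v+G\big]_s\,ds.
$$

Since $a(s)\le a(t)$, the usual contraction argument in $C_tC^1_z$ gives a unique local solution. For (4), the iteration preserves gradient fields.

The maximum principle gives $\|v_t\|_\infty\le\int_0^t\|G\|_\infty ds$. Also $\|G\|_\infty\le C(1+\|\phi-\mathrm{id}\|_\infty)$. Gronwall's inequality therefore bounds $v$ and $G$ on $[0,T]$, uniformly in $\varepsilon$.

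For fixed $\varepsilon$, the estimate $\|De^{\varepsilon t\Delta}w\|_\infty\le C(\varepsilon t)^{-1/2}\|w\|_\infty$ and the singular Gronwall inequality bound $Dv$. The flow, its inverse and $G$ have as many bounded derivatives as $v$, so higher derivatives follow by induction. The solution is thus global.

*Representation.* Let $F^\varepsilon$ solve the linear equation

$$
\partial_t(aF^\varepsilon)=a\big(\varepsilon\Delta F^\varepsilon+\tfrac12|v^\varepsilon|^2+P\big),\qquad F^\varepsilon(0,\cdot)=0. \tag{10}
$$

Duhamel's formula shows that $v^\varepsilon=-\nabla F^\varepsilon$. For a bounded adapted control $q$ and a Brownian motion $B$, put $Z_\sigma=z+\int_0^\sigma q+\sqrt{2\varepsilon}B_\sigma$. Apply Itô's formula to $(aF^\varepsilon)(t-\sigma,Z_\sigma)$, and use $q\cdot p\le\frac12|q|^2+\frac12|p|^2$. This gives

$$
F^\varepsilon(t,z)=\sup_q\mathbb E\int_0^t\frac{a(t-\sigma)}{a(t)}\Big(P(t-\sigma,Z_\sigma)-\tfrac12|q_\sigma|^2\Big)d\sigma,
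$$

with equality for the feedback $q=\nabla F^\varepsilon$.

With the Brownian term deleted, this is (5). Deleting it changes the integrand by at most $R\sqrt{2\varepsilon}|B_\sigma|$, which proves (6). The point $z$ enters only by translation of the argument of $P$, which proves the convexity assertions.

*The limit flow.* For a pointwise potential, semiconvexity gives, for every $z$,

$$
\dot X^\varepsilon\cdot(X^\varepsilon-z)\le F^\varepsilon(t,z)-F^\varepsilon(t,X^\varepsilon)+\tfrac{Lt}2|X^\varepsilon-z|^2. \tag{11}
$$

Take $z=X^{\varepsilon'}$, and add the same inequality with $\varepsilon$ and $\varepsilon'$ exchanged. By (6) and Gronwall's inequality, $|X^\varepsilon-X^{\varepsilon'}|^2\le C(\sqrt\varepsilon+\sqrt{\varepsilon'})$ on $[0,T]$. Hence the flows converge. Now integrate (11) in time for fixed $z$, pass to the limit, and differentiate. This gives (11) for $\varepsilon=0$ at every time at which $X$ is differentiable, which is (7). ∎

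### B. Excess Action and Compression

For a viscous trajectory $X(t)=\phi^\varepsilon_t(x)$, define its *excess action*

$$
E(t)=A_{0,t}[X]+a(t)F^0(t,X(t))\ge0.
$$

Write $\delta_\ell^2F(z)=\frac12F(z+\ell)+\frac12F(z-\ell)-F(z)$.

**Lemma 1 (Excess Action).** *The function $E$ is nondecreasing. For $0<s<t=s+\tau\le T$ and any $\ell$,*

$$
E(t)-E(s)\ge a(s)\,\delta^2_\ell F^0(s,X(s))-\frac{a(t)}2\Big(\frac{|\ell|^2}\tau+R|\ell|\tau\Big). \tag{12}
$$

*Moreover, with $C$ depending only on $a,n,R,T$,*

$$
\varepsilon\log\det D\phi^\varepsilon_t(x)\le-\frac{E(t)}{a(t)}+C\sqrt\varepsilon. \tag{13}
$$

*Proof:* Let $Y$ be a path on $[s,t]$ with $Y(t)=X(t)$. Concatenating paths in (5) gives

$$
E(t)-E(s)\ge A_{s,t}[X]-A_{s,t}[Y]+a(s)\big[F^0(s,Y(s))-F^0(s,X(s))\big].
$$

The choice $Y=X$ proves monotonicity. For (12), average the two choices $Y(\sigma)=X(\sigma)\pm\ell(t-\sigma)/\tau$. The terms linear in $\dot X$ cancel, and $P$ is $R$-Lipschitz.

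For (13), put $\Lambda(t)=A_{0,t}[X]+a(t)F^\varepsilon(t,X(t))$. By (10) and $\dot X=-\nabla F^\varepsilon$,

$$
\dot\Lambda=\varepsilon a\,\Delta F^\varepsilon=-\varepsilon a\,\frac d{dt}\log\det D\phi^\varepsilon_t(x).
$$

Since $\Lambda/a\to0$ as $t\to0$, integration by parts yields

$$
\varepsilon\log\det D\phi^\varepsilon_t(x)=-\frac{\Lambda(t)}{a(t)}-\int_0^t\frac{\dot a}{a}\,\frac{\Lambda}{a}\,ds.
$$

By (6), $\Lambda(s)/a(s)\ge E(s)/a(s)-C\sqrt\varepsilon\,s^{3/2}$. Since $E\ge0$ and $0\le s\dot a/a\le C$, we obtain (13). ∎

**Lemma 2 (Convergence Before the Fold).** *For a registration potential, suppose that $j>0$ on $[0,s]$. Let $\bar v=\partial_t\bar\phi\circ\bar\phi^{-1}$. Then $\|v^\varepsilon-\bar v\|_\infty+\|\phi^\varepsilon-\bar\phi\|_\infty\le C\varepsilon$ on $[0,s]$.*

*Proof:* The difference $e=v^\varepsilon-\bar v$ satisfies

$$
(\partial_t+v^\varepsilon\partial_z-\varepsilon\partial_{zz})(ae)=a\big(-e\,\partial_z\bar v-G^\varepsilon+\bar G+\varepsilon\,\partial_{zz}\bar v\big).
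$$

The map $\widetilde G$ is Lipschitz in the uniform norm, and the functions $\widetilde G(\bar\phi)$ and $\bar\phi^{-1}$ are Lipschitz. Hence $\|G^\varepsilon-\bar G\|_\infty\le C\|\phi^\varepsilon-\bar\phi\|_\infty$. Also

$$
|\partial_t(\phi^\varepsilon-\bar\phi)|\le\|e\|_\infty+C|\phi^\varepsilon-\bar\phi|.
$$

The maximum principle and Gronwall's inequality finish the proof. ∎

*Proof of Theorem III.1:* Take a small $w>0$, and set $s=t_*-w^2$ and $I=(x_0-w,x_0+w)$.

The smooth function $j(t_*,\cdot)$ is nonnegative and vanishes at $x_0$, so it is $O(|x-x_0|^2)$. By transversality, there are $c_1,C_1>0$ independent of $w$ such that

$$
c_1w^2\le j(s,x)\le C_1w^2,\qquad \partial_tj(s,x)\le-c_1\qquad(|x-x_0|\le2w).
$$

Put $\ell=c_1w^3$. For $x\in I$, every point within distance $\ell$ of $\bar\phi_s(x)$ has its label within $2w$ of $x_0$. At such points

$$
-\partial_z\bar v=-\frac{\partial_tj}{j}\ge\frac{c_1}{C_1w^2}.
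$$

Now

$$
\delta^2_\ell F^\varepsilon(s,z)=\frac12\int_0^\ell\big[v^\varepsilon_s(z-r)-v^\varepsilon_s(z+r)\big]dr.
$$

Lemma 2 and (6) therefore give, uniformly for $x\in I$ as $\varepsilon\to0$,

$$
\delta^2_\ell F^0(s,X(s))\ge\frac{c_1^3}{2C_1}w^4-o(1).
$$

Apply (12) with $\tau=w^{3/2}$, taking for $R$ the bound on $[0,t_1]$. The subtracted term is $O(w^{9/2})$. Fix $w$ so small that the $w^4$ term dominates and $s+\tau\le t_1$. Then $E(s+\tau)\ge e_0>0$ for all $x\in I$ and all small $\varepsilon$.

This choice of $w$ and $e_0$ does not involve $T$. By monotonicity of $E$ and (13),

$$
\varepsilon\log\partial_x\phi_t^\varepsilon(x)\le-\frac{e_0}{a(T)}+C\sqrt\varepsilon\qquad\text{on }[t_1,T]\times I.
$$

This proves the theorem. ∎

### C. The Scaling Limit for Convex Potentials

Normalize $f(0)=0$, and put $f_t(z)=t^{-2}f(t^2z)$. By convexity, $f_t$ increases to the recession function of $f$, which is $h$. Rescaling paths in (5) gives

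$$
t^{-3}F^0(t,t^2z)=\sup_{Y(1)=z}\int_0^1s^3\Big(f_t(Y)-\tfrac12|\dot Y|^2\Big)ds.
$$

Let $\Phi(z)$ be the same supremum with $h$ in place of $f_t$. Monotone convergence, the uniform Lipschitz bound and (6) show that

$$
\Phi_t(z):=t^{-3}F^\varepsilon(t,t^2z)\longrightarrow\Phi(z)
$$

locally uniformly, for every fixed $\varepsilon\ge0$.

Let $\xi$ minimize the strongly convex function $\Psi(z)=\Phi(z)+|z|^2$, and put $\Psi_t=\Phi_t+|\cdot|^2$. The rescaled trajectory $Z=\phi^\varepsilon_t(x)/t^2$ is bounded for $t\ge1$ by (6). It satisfies $-t\dot Z\in\partial\Psi_t(Z)$. Consequently,

$$
\frac t2\frac d{dt}|Z-\xi|^2\le\Psi_t(\xi)-\Psi_t(Z)\le-|Z-\xi|^2+o(1).
$$

Thus $\frac d{dt}(t^2|Z-\xi|^2)\le o(t)$, and $Z\to\xi$. Dominated convergence gives $U(\phi_t^\varepsilon)/t^2\to h(\xi)$.

It remains to decide when $\xi=0$, that is, when $0\in\partial\Phi(0)$. Write $h(Y(s))=\max_{p\in K}p\cdot Y(s)$. For measurable $p:[0,1]\to K$, put $Q(s)=\int_0^s\sigma^3p(\sigma)\,d\sigma$. Integrating by parts and maximizing over $\dot Y$, at $\dot Y=-Q/s^3$, gives

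$$
\Phi(z)=\max_Q\Big\{z\cdot Q(1)+\frac12\int_0^1s^{-3}|Q(s)|^2ds\Big\}.
$$

The admissible $Q$ form a compact subset of $C[0,1]$, on which this expression is continuous.

Let $R_0=\max_K|p|$ and $K_0=\{p\in K:|p|=R_0\}$. We have $|Q(s)|\le R_0s^4/4$, with equality for all $s$ exactly when $p$ is a.e. equal to a single element of $K_0$. These are therefore the maximizers at $z=0$. The subdifferential of a maximum over a compact family is the convex hull of the active gradients, so

$$
\partial\Phi(0)=\tfrac14\operatorname{conv}K_0.
$$

By the same rule, $0\in\operatorname{conv}K_0$ if and only if $c=0$ minimizes $\max_{p\in K}|p-c|^2$. This is the stated condition. Finally, if $f$ is coercive, then $h>0$ away from the origin. ∎

### D. The Limit on the Torus

We lift to $\mathbb R^n$. Reversing time in (5) gives

$$
W_t(z):=\frac t4\max f-F^0(t,z)=\inf_{Y(0)=z}\int_0^t\Big(1-\frac\sigma t\Big)^3\Big(\tfrac12|\dot Y|^2+V(Y)\Big)d\sigma.
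$$

**Lemma 3 (Convergence of the Action).** *For $1\le t\le t'$, we have $W_t\le W_{t'}\le(t'/t)W_t$, and $W_t-\frac{1+L}2|z|^2$ is concave. Moreover, $W_t\to d$ uniformly.*

*Proof:* The weight increases with $t$, which gives the first inequality. Slowing a path by the factor $t'/t$ gives the second. Perturbing a nearly optimal path by $\pm(1-\sigma)_+\ell$ gives $2\delta^2_\ell W_t\le(1+L)|\ell|^2$.

Traverse a path from $z$ to a maximum point at speed $\sqrt{2V+\eta}$, and then rest. Its action is at most $\int\sqrt{2V+\eta}\,|dY|$. Letting $\eta\to0$ and taking the infimum shows that $W_t\le d$.

Conversely, fix $S\geq1$ and $t\ge2S$, and take a path with weighted action at most $W_t(z)+1/t$. Its unweighted action on $[0,S]$ is at most $(1-S/t)^{-3}(W_t(z)+1/t)\le C$. Hence it visits the set $\{V\le C/S\}$. Since $\sqrt{2V}|\dot Y|\le\frac12|\dot Y|^2+V$,

$$
d(z)\le(1-S/t)^{-3}\big(W_t(z)+1/t\big)+\sup_{\{V\le C/S\}}d.
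$$

Let $t\to\infty$ and then $S\to\infty$. ∎

*Limit points.* By (7) and Lemma 3, for a.e. $t\ge1$ and all $z$,

$$
W_t(z)\le W_t(X)+\dot X\cdot(z-X)+\tfrac{1+L}2|z-X|^2. \tag{14}
$$

The function $W_t(X(t))$ is bounded and locally Lipschitz. Take $z=X(t-\eta)$ in (14), use $W_{t-\eta}\le W_t$, divide by $\eta$, and let $\eta\to0$. This gives

$$
\frac d{dt}W_t(X(t))\ge|\dot X|^2,\qquad\text{hence}\qquad\int_1^\infty|\dot X|^2dt<\infty.
$$

Suppose that $X(t_i)\to z_\infty$ on the torus, with $t_i\to\infty$. We can choose $s_i\in[t_i,t_i+1]$ at which (14) holds, with $\dot X(s_i)\to0$ and $X(s_i)\to z_\infty$. Passing to the limit in (14) gives $0\in D^+d(z_\infty)$.

*Genericity.* Morse functions with a single maximum point form an open and dense set. Near one of them, the finitely many critical points move continuously with $f$. So does $d$, in the uniform norm. Indeed, outside a small ball about the maximum the ratio of the metrics tends uniformly to one, and inside that ball the distances are small. The semiconcavity constants are locally bounded. Therefore, for each critical point $z_0$ other than the maximum, the condition $0\notin D^+d(z_0)$ is open. It suffices to prove that it is dense.

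Let $c=d(z_0)/2$ and $\Omega=\{d\le c\}$. Outside $\Omega$, the function $d-c$ is the distance to $\Omega$ in the nondegenerate metric $2V|dz|^2$. Let $\Gamma$ be a shortest geodesic from $z_0$ to $\Omega$. Choose a smooth $\chi\ge0$ whose zero set is exactly $\Gamma\cup\Omega$, and replace $f$ by $f-\eta\chi$ for small $\eta>0$. The maximum is unchanged, and $z_0$ remains a critical point.

The perturbation does not shorten any path. From a point of $\{d<c\}$, nearly shortest paths stay in $\Omega$ and keep their length. Hence $d$ is unchanged on $\Omega$, and the sublevel set $\Omega$ is itself unchanged. The geodesic $\Gamma$ keeps its length, while a path that leaves $\Gamma$ before reaching $\Omega$ becomes strictly longer. Thus $\Gamma$ is now the only shortest path from $z_0$ to $\Omega$.

The superdifferential of a semiconcave function is the convex hull of the limits of its nearby gradients [22]. Here those gradients are determined by the initial directions of shortest geodesics, which converge to $\Gamma$. So the new distance is differentiable at $z_0$, with gradient of length $\sqrt{2V(z_0)}>0$. This proves density.

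For these $f$, the critical set of $d$ is compact and contains no minimum point of $f$. Fatou's lemma gives $\liminf U(\phi^0_t)>\min f=\inf U$. ∎

### E. Viscous Forces

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\rho_0)$. For convex $U$ and a fixed map $\phi_*$, consider the function of [2],

$$
\mathcal L=t^2\big(U(\phi)-U(\phi_*)\big)+2\big\|\phi-\phi_*+\tfrac t2\dot\phi\big\|^2.
$$

Differentiation and convexity give

$$
\dot{\mathcal L}\le2t\,\Big\langle\ddot\phi+\tfrac3t\dot\phi+\widetilde G,\ \phi-\phi_*+\tfrac t2\dot\phi\Big\rangle. \tag{15}
$$

*Proof of Theorem III.5:* In terms of labels, (8) reads

$$
\ddot\phi+\frac3t\dot\phi+\widetilde G=\frac\varepsilon t\,\partial_x\Big(\frac{\dot\phi_x}{\phi_x}\Big).
$$

Multiplying by $t$ and integrating gives

$$
t\dot\phi+2u+\int_1^ts\,\widetilde G(\phi_s)\,ds=\varepsilon\,\partial_x\log\phi_x=\varepsilon\frac{\phi_{xx}}{\phi_x}. \tag{16}
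$$

This is a quasilinear parabolic equation with a memory term of order zero. By Schauder theory [23], it has a unique local smooth solution. The solution continues as long as $\phi_x$ stays between positive constants and has bounded space-time Hölder norm.

Testing the second order equation with $\dot\phi$ gives $\frac d{dt}\frac12\|\dot\phi\|^2\le C\|\dot\phi\|(1+\|u\|)$. Hence $\dot\phi$, $u$ and $\widetilde G$ are bounded in $L^2$ on bounded time intervals. By (16), so is $\partial_x\log\phi_x$. Since $\int_0^1\phi_x\,dx=1$, the function $\log\phi_x$ is bounded. Therefore $u$ is bounded in $H^2$ and Lipschitz in time with values in $L^2$. Interpolation gives the required Hölder bound. The solution is global, and $\phi_x>0$.

For the rate, integrate by parts in (15) and use $\int_0^1\dot\phi_x\,dx=0$:

$$
\dot{\mathcal L}\le-2\varepsilon\int_0^1\frac{\dot\phi_x}{\phi_x}\Big(\phi_x-\phi_*'+\frac t2\dot\phi_x\Big)dx\le2\varepsilon\frac d{dt}\int_0^1\phi_*'\log\phi_x\,dx.
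$$

The last integral vanishes at $t=1$. By Jensen's inequality it never exceeds $\int_0^1\phi_*'\log\phi_*'\,dx$. Integrating in time proves the bound. ∎

*Proof of Theorem III.6:* Choose increasing finite dimensional spaces $\mathcal V_N\subset\mathcal V$ with dense union, spanned by all affine fields and by smooth compactly supported fields. We seek $v(t)\in\mathcal V_N$, with $\dot\phi=v\circ\phi$, such that

$$
\Big\langle\ddot\phi+\tfrac3t\dot\phi+\nabla f\circ\phi,\ w\circ\phi\Big\rangle=-\frac\varepsilon{t^2}(v,w)_{\mathcal V}\qquad(w\in\mathcal V_N). \tag{17}
$$

When $\phi$ is a diffeomorphism, the Gram matrix of the fields $w\circ\phi$ is positive definite. Thus (17) is a locally Lipschitz ODE for $(\phi,v)$, with $\phi$ in the space of continuous maps of linear growth. Taking $w=v$ gives

$$
\frac d{dt}\Big(\tfrac12\|\dot\phi\|^2+U\Big)+\frac3t\|\dot\phi\|^2+\frac\varepsilon{t^2}\|v\|_{\mathcal V}^2=0.
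$$

Hence $\|\dot\phi\|$ and $\int_1^T\|v\|^2_{\mathcal V}\,dt$ are bounded uniformly in $N$.

The norm of $\mathcal V$ controls $|v(0)|$ and the first two derivatives of $v$. So the flow extends as a diffeomorphism to any finite endpoint, and the Gram matrix stays positive definite. The energy then bounds $v$, and the solution is global.

The field $w_*(z)=z-x_*$ belongs to $\mathcal V_N$. Apply (15) with $\phi_*\equiv x_*$, and (17) with $w=w_*+\frac t2v$:

$$
\dot{\mathcal L}\le-\varepsilon\|v\|_{\mathcal V}^2-\frac{2\varepsilon}t(v,w_*)_{\mathcal V}\le\frac\varepsilon{t^2}\|w_*\|_{\mathcal V}^2=\frac{\varepsilon(n+|x_*|^2)}{t^2}.
$$

This proves the stated bound for every $N$.

We now pass to the limit along a subsequence for which $v_N\rightharpoonup v$ in $L^2_{\rm loc}([1,\infty);\mathcal V)$. On bounded time intervals, the flows $\phi_N$ are locally equicontinuous and satisfy $|\phi_N(x)|\le C(1+|x|)$. They converge locally uniformly to the flow $\phi$ of $v$, which consists of $C^2$ diffeomorphisms. The bound on $U$ passes to the limit by dominated convergence. Also $\dot\phi_N\rightharpoonup\dot\phi$ in $L^2([1,T];L^2(\rho_0))$.

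To handle the quadratic term in (9), define $p_N(t)\in\mathcal V^*$ by $p_N(t)w=\langle\dot\phi_N,w\circ\phi_N\rangle$. We have

$$
|p_N(t)w|\le C\sup_z\frac{|w(z)|}{(1+|z|)^2}.
$$

The unit ball of $\mathcal V$ is precompact in this weighted norm. Hence the $p_N(t)$ lie in a compact subset of $\mathcal V^*$. By (17), $p_N(\cdot)w$ is equicontinuous for each $w\in\bigcup_N\mathcal V_N$. A further subsequence therefore converges uniformly in $\mathcal V^*$, and its limit is $p(t)w=\langle\dot\phi,w\circ\phi\rangle$ for a.e. $t$. It follows that

$$
\int_1^T\|\dot\phi_N\|^2dt=\int_1^Tp_N(v_N)\,dt\longrightarrow\int_1^Tp(v)\,dt=\int_1^T\|\dot\phi\|^2dt.
$$

So $\dot\phi_N$ converges strongly. Multiplying (17) by $t^3$ and integrating in time gives (9) for $v_N$, and every term now passes to the limit. Density extends (9) to all $w\in\mathcal V$. ∎
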